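\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{\Large Partial Contribution to a Public Good with a Governor:\\ Existence Thresholds and Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the public good game of Anwar, Matros and SenGupta, in which $k$ of $N$ citizens are audited and a Governor embezzles the whole fund unless she can meet expectations. They give a sufficient condition for a symmetric mixed equilibrium when her reputational concern is strong. Under the same assumption, and with at least two citizens unaudited, we give a necessary and sufficient condition in closed form. The largest number of such equilibria that can coexist is $4\sqrt{kN(N-k)}/(N+k)+O(1)$. Our main result drops symmetry. If $k<N/10$ or $N-k\ge700$, we determine exactly when there is an equilibrium, pure or mixed, other than universal shirking and universal contribution. In the remaining cases we locate the lower existence threshold within a factor of ten. As $N-k$ grows, asymmetric play enlarges the existence region below a critical audit size $k\sim(2/\pi)^{1/3}N^{2/3}$, and leaves it unchanged above that size.

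\medskip
\noindent\textbf{Keywords}: Public goods; Audits; Embezzlement; Asymmetric equilibria.

\noindent\textbf{JEL Codes}: C72, D73, H41
\end{abstract}

\section{Introduction}

Taxes, transit fares and licence fees are usually paid by some of those who owe them and evaded by others. The revenue then passes to an official who may divert it, but who also dislikes disappointing the public. A citizen therefore has two reasons to pay: he may be audited, and his payment may be the one that lets the official deliver what is expected. For which penalties and audit rates can these two motives sustain partial compliance?

Anwar, Matros and SenGupta (2022), henceforth AMS, propose a model in which to ask this question. There are $N$ citizens, of whom $k$ are audited. A detected shirker pays a penalty $z$, the public good has marginal per capita return $a$, and the Governor loses $\sigma$ if provision is below the expected fund. The citizens' incentives depend on $(a,z)$ only through the \emph{cost--benefit ratio}
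\[
\theta=\frac1a\Big(1-\frac{kz}{N-k}\Big).
\]
The main existence result of AMS, their Proposition 4, shows that for $\sigma\ge N$ a symmetric mixed equilibrium exists if $k<\theta<N$.\footnote{Their statement also includes $\theta=N$. That endpoint must be removed; see Lemma \ref{lem:eq}.} They find the exact symmetric region for $N=2,3$ with one audit, and they exhibit multiplicity in examples. Their general analysis is confined to symmetric profiles.

We keep the assumption $\sigma\ge N$, suppose that $N-k\ge2$, and make three contributions. First, a symmetric mixed equilibrium exists if and only if $b\le\theta<N$, for an explicit number $b\le k$. When $k$ and $N-k$ are large, $b\sim\sqrt{2kN/(\pi(N-k))}$, which is much smaller than $k$. We also find, up to an absolute additive constant, the largest number of these equilibria that can coexist.

Second, we characterize all asymmetric pure equilibria. AMS set these aside as knife-edge cases, which they are when $N=2$. Whenever $N-k\ge2$, however, they exist on an open set of parameters.

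Third, and this is our main result, we answer the existence question over \emph{all} strategy profiles, provided that $k<N/10$ or $N-k\ge700$. An equilibrium with partial contribution then exists if and only if
\[
\min\{b,d\}\le\theta<N,\qquad d=\frac{k(k+1)}{N-1}\Big(1-\frac{k}{(N-k)(N-1)}\Big)^{N-k-1}.
\]
The value $d$ comes from an equilibrium in which one citizen contributes for sure and all the others randomize. With a million citizens and a thousand audits, the condition of AMS requires $\theta>1000$. The exact threshold is about $25.2$ for symmetric equilibria and about $1.00$ for all equilibria. Some restriction on $(N,k)$ is needed, since the formula fails at $(20,10)$. Without the restriction, we show that the lower threshold is still correct within a factor of ten.

Apart from AMS, the closest work is on participation games. Palfrey and Rosenthal (1984) study binary contributions toward a fixed threshold, including equilibria in which some players use pure strategies and the others share a mixed one. Our asymmetric construction has this form. N\"oldeke and Pe\~na (2020) analyze the effect of group size on the symmetric equilibria of that game, and Patel and Smith (2019) add guilt aversion among contributors. With a fixed threshold and material payoffs there are at most two symmetric mixed equilibria. Here both the threshold and the prize move with expectations, and the number of equilibria is unbounded. The first version of AMS constructs symmetric equilibria with an integer expected fund, each at a single penalty. We show that one of these marks the boundary of the symmetric region.

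Our proofs also draw on the theory of sums of independent Bernoulli variables; see Pitman (1997). We use the reduction to shifted binomial laws due to Chebyshev and Hoeffding (Hoeffding, 1956), which Kleiner (2026) has recently applied to a different question about point probabilities. Our representation of the fund as a Bernoulli sum is a variant of a known property of the hypergeometric law (Vatutin and Mikhailov, 1982). Proving such representations by repeated differentiation is also a known device; see, for example, Adler and Haber (2026, Lemma 4.4).

Section \ref{sec:model} recalls the model and Section \ref{sec:ex} works through an example. Section \ref{sec:an} derives the equilibrium conditions and treats pure strategies. Section \ref{sec:mixed} contains the results on mixed strategies, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{The Model}\label{sec:model}

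The game is that of AMS. Write $n=N-k$ for the number of unaudited citizens. Throughout the paper,
\[
k\ge1,\qquad n\ge2,\qquad \sigma\ge N,\qquad 0<a<1,\qquad z\ge0 .
\]

\paragraph{Stage 1: Contributions.} Citizens independently choose whether to pay one unit into a fund. Citizen $i$ pays with probability $p_i$.

\paragraph{Stage 2: Audits.} Nature draws a uniformly random set of $k$ citizens. Each shirker in this set pays his unit into the fund and also loses $z$. The fund is thus $X=k+Y$, where $Y$ counts the unaudited citizens who paid.

\paragraph{Stage 3: Allocation.} The Governor sees $X$ and provides $g\in[0,X]$. Each citizen receives $ag$ less his payments. The Governor receives $X-g-\sigma\mathbf 1\{g<\tau\}$.

\paragraph{Beliefs and equilibrium.} The expectation $\tau$ is the mean of the fund under the prescribed profile:
\[
\tau=k+x,\qquad x=\E Y=\frac nN\sum_{i=1}^Np_i .
\]
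In an equilibrium the Governor optimizes at every $X$ and each citizen best responds, with $\tau$ held fixed under deviations. A profile has \emph{partial contribution} if $0<x<n$. This excludes only universal shirking and universal contribution, which AMS show to be equilibria for $\theta\ge0$ and $\theta\le N$, respectively. Note that every $\theta>0$ arises from some admissible $(a,z)$.

Under partial contribution $\tau<N\le\sigma$. The Governor's best response is then unique: she provides $\tau$ if $X\ge\tau$, and nothing otherwise. We may therefore identify an equilibrium with the vector $(p_1,\dots,p_N)$.

\section{Illustrative Example ($N=3$, $k=1$)}\label{sec:ex}

Call an unaudited citizen \emph{pivotal} if the fund reaches $\tau$ with his unit but not without it. He compares $\theta$ with $\tau$ times the probability of being pivotal (Lemma \ref{lem:eq} below). If everyone pays with probability $p\in(0,1)$, this product is $(1+2p)(1-p)$ for $p\le1/2$ and $(1+2p)p$ for $p>1/2$. Symmetric mixed equilibria therefore exist exactly for $1\le\theta<3$, as in Appendix B of AMS.

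Now take the profile $(1,w,w)$ with $0\le w\le1/4$, so that $\tau=(5+4w)/3\le2$. An unaudited citizen is pivotal when the other unaudited citizen shirks. This has probability $1-w$ for citizen 1, and $(1-w)/2$ for citizens 2 and 3. We obtain the following.

\begin{observation}[One Sure Contributor]
Let $N=3$ and $k=1$. The profile $(1,0,0)$ is an equilibrium if and only if $5/6\le\theta\le5/3$. For $0<w\le1/4$, the profile $(1,w,w)$ is an equilibrium if and only if $\theta=(5+4w)(1-w)/6$. These values of $\theta$ fill $[3/4,5/6)$.
\end{observation}

\textit{Intuition.} Citizens 2 and 3 can be pivotal only when citizen 1 is audited. Their incentive is therefore weaker than his, and they can shirk at costs too low for symmetric mixing.

\section{Analysis}\label{sec:an}

Fix a profile with partial contribution. Let $j=\lceil x\rceil$ and $P_l=\Pr(Y=l)$. The good is provided exactly when $Y\ge j$. Let $\pi_i$ be the probability, given that $i$ is unaudited, that exactly $j-1$ of the other unaudited citizens pay.

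\begin{lemma}[Equilibrium Conditions]\label{lem:eq}
A profile with partial contribution is an equilibrium if and only if $\tau\pi_i\le\theta$ whenever $p_i<1$, and $\tau\pi_i\ge\theta$ whenever $p_i>0$. In every such equilibrium,
\begin{equation}\label{eq:avg}
\tau P_{j-1}\le\tau\,\frac{n-j+1}{n-x}\,P_{j-1}\le\theta<N .
\end{equation}
\end{lemma}

\begin{proof}
Paying saves $z$ if $i$ is audited, and yields $a\tau\pi_i-1$ on average if he is not. The net gain is $\frac{an}N(\tau\pi_i-\theta)$, which gives the first claim. Some $p_i$ is positive, so $\theta\le\tau<N$. Counting unaudited shirkers, first on the event $Y=j-1$ and then overall, gives
\[
\frac nN\sum_i(1-p_i)\pi_i=(n-j+1)P_{j-1},\qquad \frac nN\sum_i(1-p_i)=n-x .
\]
Averaging $\tau\pi_i\le\theta$ with weights $1-p_i$ yields the middle inequality in \eqref{eq:avg}. The first holds because $x>j-1$.
\end{proof}

\subsection{Pure-Strategy Equilibria}

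Suppose that exactly $s$ citizens pay, where $1\le s\le N-1$. Then $x=ns/N$, and $t:=s-j=\lfloor ks/N\rfloor$ lies in $\{0,\dots,k-1\}$. The pivot probabilities of a contributor and a shirker are
\[
\pi_C=\frac{\binom{s-1}{j-1}\binom{N-s}{n-j}}{\binom{N-1}{n-1}},\qquad
\pi_S=\frac{\binom{s}{j-1}\binom{N-s-1}{n-j}}{\binom{N-1}{n-1}}=\frac{s(k-t)}{(t+1)(N-s)}\,\pi_C .
\]
Both are positive, and $\pi_S<\pi_C$ exactly when $(k+1)s<N(t+1)$. This says that $\lfloor(k+1)s/N\rfloor-\lfloor ks/N\rfloor$, which is always $0$ or $1$, equals $0$. To count such $s$, pair $s$ with $N-s$ to get
\[
2\sum_{s=1}^{N-1}\lfloor cs/N\rfloor=(c-1)(N-1)+\gcd(c,N)-1,
\]
and subtract the case $c=k$ from the case $c=k+1$. This proves our first result.

\begin{proposition}[Asymmetric Pure Equilibria]\label{prop:pure}
Let $\sigma\ge N$ and $n\ge2$. A pure profile with $s\in\{1,\dots,N-1\}$ contributors is an equilibrium if and only if $\tau\pi_S\le\theta\le\tau\pi_C$. This interval has nonempty interior for exactly
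\[
\tfrac12\big(N-1+\gcd(k,N)-\gcd(k+1,N)\big)
\]
values of $s$, and $s=1$ is always among them.
\end{proposition}

In the interior of the interval every citizen has a strict preference, so the equilibrium survives small changes in $(a,z)$.

\section{Mixed-Strategy Equilibria}\label{sec:mixed}

Write $\beta_m(l;p)=\binom mlp^l(1-p)^{m-l}$, with $0^0=1$ and with value $0$ for $l\notin\{0,\dots,m\}$.

\subsection{Case 1: Symmetric Profiles}

If all citizens pay with probability $x/n\in(0,1)$, the equilibrium condition is $B(x)=\theta$, where
\begin{equation}\label{eq:B}
B(x)=(k+x)\,\beta_{n-1}(j-1;x/n)=(k+x)\,\frac{n-j+1}{n-x}\,\beta_n(j-1;x/n),\qquad j=\lceil x\rceil .
\end{equation}
Define
\[
b_j=(k+j)\,\beta_n(j;j/n)\quad(0\le j\le n),\qquad x_*=\frac{kn}{N+k},\qquad b=\min\{b_{\lfloor x_*\rfloor},b_{\lceil x_*\rceil}\}.
\]
At an integer $j$, each one-sided limit of $B$ equals $b_j$. Hence $B$ is continuous, as AMS show, and it extends to $[0,n]$ with $B(0)=k$ and $B(n)=N$. Their existence condition compares $\theta$ with these two endpoint values. The exact condition requires the minimum.

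\begin{lemma}[Minimum of the Pivotal Benefit]\label{lem:min}
The minimum of $B$ on $[0,n]$ is $b$. It is attained at an integer in $\{1,\dots,n-1\}$, and $b\le k$.
\end{lemma}

The proof is in Appendix A. Since $B(x)\le k+x<N$ for $x<n$, the range of $B$ on $(0,n)$ is $[b,N)$. This gives the next result.

\begin{proposition}[Existence of Symmetric Mixed Equilibria]\label{prop:sym}
Let $\sigma\ge N$ and $n\ge2$. A symmetric equilibrium with $p\in(0,1)$ exists if and only if $b\le\theta<N$.
\end{proposition}

The graph of $B$ is a chain of arches joining the points $(j,b_j)$. Near $x_*$ these points are almost level, so one horizontal line can cut many arches. Let
\[
v=\frac{x_*(n-x_*)}{n}=\frac{kNn}{(N+k)^2},
\]
which is the variance of the fund in the symmetric profile with $x=x_*$.

\begin{proposition}[Multiplicity]\label{prop:count}
Let $\sigma\ge N$ and $n\ge2$. The maximum over $(a,z)$ of the number of symmetric equilibria with $p\in(0,1)$ is $4\sqrt v+O(1)$, where the error is bounded by an absolute constant.
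\end{proposition}

The proof is in Appendix A.

\subsection{Case 2: Arbitrary Profiles}

We first extend the example. Consider the profile $(1,w,\dots,w)$ with $0\le w\le\bar w:=k/(n(N-1))$. Here $x=\frac nN(1+(N-1)w)\le1$, so $j=1$. Citizen 1 has $\pi_1=(1-w)^{n-1}$. Every other citizen has $\pi_i=\frac k{N-1}\pi_1<\pi_1$, so his benefit $\tau\pi_i$ equals
\[
D(w)=\frac k{N-1}\Big(k+\frac nN\big(1+(N-1)w\big)\Big)(1-w)^{n-1}.
\]
The function $\log D$ is concave. Its derivative at $0$ is $\frac{n(N-1)}{kN+n}-(n-1)$, which is negative because $kN+n>2(N-1)$ and $n\ge2$. Thus $D$ decreases from $D(0)$ to $D(\bar w)=d$, the number defined in the Introduction.

By Lemma \ref{lem:eq}, the profile is an equilibrium when $\theta=D(w)$. For $w=0$ it is an equilibrium whenever $D(0)\le\theta\le k+n/N$. These profiles therefore cover every $\theta\in[d,k+n/N]$. Since $b\le k$, they and the symmetric profiles together cover $[\min\{b,d\},N)$. Our main result gives conditions under which no other profile adds to this range.

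\begin{proposition}[Existence of Partial-Contribution Equilibria]\label{prop:main}
Let $\sigma\ge N$ and $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $\min\{b,d\}\le\theta<N$, an equilibrium with partial contribution exists.
\item If such an equilibrium exists, then $\min\{b,d,(k+1)/10\}\le\theta<N$.
\item If $k<N/10$ or $n\ge700$, such an equilibrium exists if and only if $\min\{b,d\}\le\theta<N$, that is,
\[
\frac{N-k}{k}(1-aN)<z\le\frac{N-k}{k}\big(1-a\min\{b,d\}\big).
\]
\end{enumerate}
\end{proposition}

Part (a) was shown above, and parts (b) and (c) are proved in Appendix B. The proof rests on two lemmas. The first removes the dependence created by auditing without replacement.

\begin{lemma}[Bernoulli Representation]\label{lem:rep}
For every profile, $Y$ is distributed as a sum of $n$ independent Bernoulli variables with parameters $r_1,\dots,r_n\in[0,\max_ip_i]$. Moreover,
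\begin{equation}\label{eq:var}
\Var Y\ge\frac{k}{N-1}\cdot\frac{x(n-x)}{n}.
\end{equation}
\end{lemma}

\begin{lemma}[Comparison with the Binomial]\label{lem:comp}
Let $Y$ be any sum of $n$ independent Bernoulli variables with mean $x\in(0,n)$, and let $j=\lceil x\rceil$. If $\Pr(Y=j)\le3/4$, then
\[
\Pr(Y=j-1)\ge\min\{\beta_n(j-1;x/n),\,1/10\}.
\]
\end{lemma}

\textit{Intuition.} At a low cost, shirking requires a low chance of being pivotal. One way to achieve this is to make the fund very dispersed, and symmetric mixing does that best. Lemma \ref{lem:comp} says that the only other way is to make the fund nearly certain. The audit limits how certain it can be, because an audit that falls on a volunteer adds nothing to the fund. This noise is smallest when there is essentially one volunteer.

Since $b\le k$, parts (a) and (b) always determine the lower threshold within a factor of ten. The restriction in (c) cannot simply be dropped. For $N=20$ and $k=10$, both $b$ and $d$ exceed $3.4$, while Proposition \ref{prop:pure} with $s=2$ gives an equilibrium at $\theta=55/19<2.9$.

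Comparing $b$ with $d$ shows when the restriction to symmetric play matters.

\begin{corollary}[Critical Audit Size]\label{cor:crit}
Let $\sigma\ge N$ and $n\to\infty$. If $k\to\infty$, then $b\sim\sqrt{2kN/(\pi n)}$. If $k/N^{2/3}\to\lambda\in[0,\infty]$, then $d/b\to\sqrt{\pi\lambda^3/2}$, and the following statements eventually hold.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda<(2/\pi)^{1/3}$, then $d<b$. For $\theta\in[d,b)$, equilibria with partial contribution exist and all of them are asymmetric.
\item If $\lambda>(2/\pi)^{1/3}$, an equilibrium with partial contribution exists only if a symmetric one does.
\end{enumerate}
\end{corollary}

The proof is in Appendix B.

\section{Conclusion}\label{sec:con}

For a Governor with $\sigma\ge N$ and at least two unaudited citizens, we have found the exact region in which symmetric mixed equilibria exist and, up to a constant, how many can coexist. When fewer than a tenth of the citizens are audited, or at least $700$ are not, we have also found the exact region for partial contribution of any kind. In those cases, a penalty above $\frac{N-k}{k}(1-a\min\{b,d\})$ ensures that every equilibrium in which anyone volunteers with positive probability has full contribution and no embezzlement. A penalty calibrated to symmetric behavior can fail to ensure this when audits are few.

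The constants $10$ and $700$ have not been optimized. We leave open the exact threshold for the remaining pairs $(N,k)$, and the case of a Governor with $\sigma<N$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Adler, K., \& Haber, S. (2026). The number of $k$-factors of a random regular graph. arXiv:2611.24593.
\item Anwar, C. M. S., Matros, A., \& SenGupta, S. (2022). Public good provision with a governor. arXiv:2210.10642. First version titled \emph{Public good provision with a distributor}. Numbered results refer to the revised version.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27, 713--721.
\item Kleiner, I. (2026). Why distance two is exceptional for Poisson--binomial point probabilities. arXiv:2610.10664.
\item N\"oldeke, G., \& Pe\~na, J. (2020). Group size and collective action in a binary contribution game. \emph{Journal of Mathematical Economics}, 88, 42--51.
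\item Palfrey, T. R., \& Rosenthal, H. (1984). Participation and the provision of discrete public goods: A strategic analysis. \emph{Journal of Public Economics}, 24, 171--193.
\item Patel, A., \& Smith, A. (2019). Guilt and participation. \emph{Journal of Economic Behavior \& Organization}, 167, 279--295.
\item Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A}, 77, 279--303.
\item Robbins, H. (1955). A remark on Stirling's formula. \emph{American Mathematical Monthly}, 62, 26--29.
\item Vatutin, V. A., \& Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory of Probability and Its Applications}, 27, 734--743.
\end{list}

\appendix
\section*{Appendix A: Proofs for Symmetric Profiles}

We repeatedly use $1/x_*=1/k+2/n$. It implies $x_*<k$, $x_*<n/2$ and $v<x_*<2v$. On $I_j=[j,j+1]$, for $0\le j\le n-1$, we have $B(x)=(k+x)\beta_{n-1}(j;x/n)>0$. In the interior of $I_j$,
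\begin{equation}\label{eq:slope}
(\log B)'(x)=\frac1{k+x}+\frac jx-\frac{n-1-j}{n-x}.
\end{equation}
So $\log B$ is strictly concave on $I_j$. In particular, on $I_j$ the function $B$ is smallest at an endpoint and takes each value at most twice.

\begin{proof}[Proof of Lemma \ref{lem:min}]
Let $h(t)=\int_0^1\frac{u}{t+u}\,du$, so that $h(0)=1$ and $h(t)=1-t\log(1+1/t)$ for $t>0$. The definition of $b_j$ gives
\begin{equation}\label{eq:ell}
\ell_j:=\log\frac{b_{j+1}}{b_j}=\log\Big(1+\frac1{k+j}\Big)-h(j)+h(n-1-j).
\end{equation}
Apply Jensen's inequality to $1/(t+u)$ under the density $2u$, and to $u/(t+u)$ under the uniform density. This gives $\frac1{2t+4/3}\le h(t)\le\frac1{2t+1}$. We also use the elementary bounds $\frac1{t+1/2}\le\log(1+1/t)\le\frac1{t+1/3}$ for $t\ge1$. Put
\[
\Gamma(y)=\frac{2y}{k+y}-1+\frac y{n-y}=\frac{kn\,(y-x_*)}{x_*(k+y)(n-y)}.
\]
If $x_*\le j\le n-1$, then
\[
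(2j+1)\ell_j\ge\frac{2j+1}{k+j+1/2}-1+\frac{2j+1}{2(n-j)-2/3}\ge\Gamma(j)\ge0 .
\]
Since $2j+1\le3j$, it follows that
\begin{equation}\label{eq:right}
\ell_j\ge\frac{k(j-x_*)}{3x_*\,j\,(k+j)}\qquad(x_*\le j\le n-1).
\end{equation}
If $j+1\le x_*$, then $j+1<k$, so $\frac{j+2/3}{k+j+1/3}\le\frac{j+1}{k+j+1}$. Hence
\[
(2j+\tfrac43)\ell_j\le\frac{2j+4/3}{k+j+1/3}-1+\frac{2j+4/3}{2(n-j-1)+1}\le\Gamma(j+1)\le0 .
\]
Since $2j+4/3\le2x_*$ and $k+j+1\le2k$, it follows that
\begin{equation}\label{eq:left}
-\ell_j\ge\frac{x_*-j-1}{4x_*^2}\qquad(1\le j+1\le x_*).
\end{equation}
Thus $b_j$ is nonincreasing up to $\lfloor x_*\rfloor$ and nondecreasing from $\lceil x_*\rceil$, so $\min B=b$. Finally, $\lceil x_*\rceil\le n-1$ and $b_1=(k+1)(1-1/n)^{n-1}\le(k+1)/2\le k=b_0$. The minimum is therefore attained in $\{1,\dots,n-1\}$ and is at most $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
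Fix $\theta>0$. Call $I_j$ \emph{active} if it contains a solution of $B(x)=\theta$.

\paragraph{Intervals far from $x_*$.} Let $R\ge3$. We claim that at most $20v/R+4$ active intervals lie at distance at least $R$ from $x_*$.

Suppose that $I_i$ and $I_j$ are active, with $x_*+R\le i<j$. Put $u=i+1$. By \eqref{eq:slope}, the left derivative of $\log B$ at $u$ is $-k/(u(k+u))$. By concavity on $I_i$, and because $B\ge b_j$ on $I_j$,
\[
\log b_j\le\log\theta\le\log b_u+\frac k{u(k+u)}.
\]
For $t\ge u$ we have $(t-x_*)/t\ge R/u$. Summing \eqref{eq:right} therefore gives
\[
\tfrac12\min\{j-u,\,k+u\}\le\sum_{t=u}^{j-1}\frac{k+u}{k+t}\le\frac{3x_*}R .
\]
As $3x_*/R\le x_*<(k+u)/2$, we get $j-u\le6x_*/R$. So at most $6x_*/R+2$ intervals on the right are active.

Suppose instead that $I_i$ and $I_j$ are active, with $i<j$ and $j+1\le x_*-R$. The right derivative of $\log B$ at $j$ is $\frac1{k+j}+\frac1{n-j}\le1/x_*$. Hence $\log b_{i+1}\le\log\theta\le\log b_j+1/x_*$, and \eqref{eq:left} gives $j-i-1\le4x_*/R$. So at most $4x_*/R+2$ intervals on the left are active. The claim follows from $x_*<2v$.

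Taking $R=3$ bounds the number of solutions when $v$ is bounded. We may now assume that $v$ exceeds a large absolute constant.

\paragraph{Intervals near $x_*$.} Work in the window $|x-x_*|\le13\sqrt v$. All implied constants below are absolute. The numbers $x_*$, $k+x_*$ and $n-x_*$ all exceed $v$. Also
\[
\frac{\Gamma(y)}{2y}=\frac{(N+k)(y-x_*)}{2y(k+y)(n-y)},\qquad \frac{N+k}{2x_*(k+x_*)(n-x_*)}=\frac1{4v^2}.
\]
Expanding \eqref{eq:ell} gives
\[
\ell_j=\frac{\Gamma(j)}{2j}+O(v^{-2})=\frac{j-x_*+O(1)}{4v^2}.
\]
Let $L(x)=8v^2\log(B(x)/b)\ge0$. It vanishes at an integer within distance one of $x_*$. Summing the increments yields $L(j)=(j-x_*)^2+O(1+|j-x_*|)$, and so
\begin{equation}\label{eq:L1}
\sqrt{L(j)}=|j-x_*|+O(1).
\end{equation}
Differentiating \eqref{eq:slope} and using $1/x_*+1/(n-x_*)=1/v$ gives $L''=-8v+O(\sqrt v)$ inside each $I_j$. Moreover, $L(j+1)-L(j)=O(\sqrt v)$. Thus, for an absolute constant $C>0$,
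\begin{equation}\label{eq:L2}
|L(j+y)-L(j)-4vy(1-y)|\le C\sqrt v\qquad(0\le y\le1).
\end{equation}

\paragraph{Upper bound.} Let $T=8v^2\log(\theta/b)$. If $T>144v$, then by \eqref{eq:L1} and \eqref{eq:L2} no interval within distance $10\sqrt v$ of $x_*$ is active. The claim with $R=10\sqrt v$ leaves at most $2\sqrt v+4$ active intervals.

If $T\le144v$, then \eqref{eq:L1} and the monotonicity of $b_j$ on each side of $x_*$ place all active intervals in the window. By \eqref{eq:L2}, an active $I_j$ satisfies $T-v-C\sqrt v\le L(j)\le T+C\sqrt v$. This confines $\sqrt{L(j)}$ to an interval of length at most $(v+2C\sqrt v)^{1/2}=\sqrt v+O(1)$. By \eqref{eq:L1}, there are at most $2\sqrt v+O(1)$ such $j$. In both cases there are at most $4\sqrt v+O(1)$ solutions.

\paragraph{Lower bound.} Choose $\theta$ so that $T=v-2C\sqrt v$. By \eqref{eq:L2}, $L>T$ at the midpoint of every $I_j$ in the window. By \eqref{eq:L1}, $L<T$ at both endpoints of at least $2\sqrt v-O(1)$ of these intervals. Each of them has two solutions in its interior.
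\end{proof}

\section*{Appendix B: Proofs for Arbitrary Profiles}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Let $e_l$ be the elementary symmetric polynomial of degree $l$. A given set of $l$ citizens is unaudited with probability $\binom nl/\binom Nl$, so $\E\binom Yl=e_l(p_1,\dots,p_N)\binom nl/\binom Nl$. Therefore
\[
\frac{n!}{N!}\,\frac{d^k}{dt^k}\prod_{i=1}^N(t-p_i)=\sum_{l=0}^n(-1)^l\,\E\binom Yl\,t^{n-l}.
\]
By Rolle's theorem, this polynomial has $n$ real roots $r_1,\dots,r_n$ in $[0,\max_ip_i]$, counted with multiplicity. Then $e_l(r_1,\dots,r_n)=\E\binom Yl$, so $\E(1+u)^Y=\prod_l(1+r_lu)$. This is the claimed representation. Finally, $\sum_ip_i^2\le\sum_ip_i=Nx/n$ gives
\[
\E[Y(Y-1)]\ge\frac{(n-1)x}{N-1}\Big(\frac{Nx}n-1\Big).
\]
Adding $x-x^2$ to both sides yields \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Write $P_l=\Pr(Y=l)$.

\paragraph{A tail bound.} By Newton's inequalities, the law of a Bernoulli sum is log-concave, and its support is an interval. Suppose that $P_j>0$ and $\rho:=P_{j-1}/P_j<1$. Then $P_{j-l}\le\rho^lP_j$ for $l\ge1$. Since $\E Y\le j$,
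\begin{equation}\label{eq:tail}
\Pr(Y>j)\le\E(Y-j)^+\le\E(j-Y)^+\le\frac{\rho P_j}{(1-\rho)^2}.
\end{equation}
Adding $\Pr(Y\le j)\le P_j/(1-\rho)$ gives $1\le P_j/(1-\rho)^2$. Hence $P_{j-1}\ge P_j(1-\sqrt{P_j})$, an inequality that is trivial when $P_{j-1}\ge P_j$. The function $t(1-\sqrt t)$ is concave and exceeds $1/10$ at $t=1/5$ and at $t=3/4$. Thus
\begin{equation}\label{eq:gap}
1/5\le P_j\le3/4\quad\Longrightarrow\quad P_{j-1}>1/10 .
\end{equation}

\paragraph{Reduction to a shifted binomial.} Minimize $P_{j-1}$ over the compact set of parameter vectors $r\in[0,1]^n$ with $\sum_lr_l=x$ and $P_j\le3/4$. We may assume that the minimum is below $1/10$. It then suffices to show that $(x/n,\dots,x/n)$ is a minimizer. By \eqref{eq:gap}, every minimizer has $P_j<3/4$, so this constraint is slack. Choose a minimizer with the largest $\sum_lr_l^2$.

Fix two coordinates $r,r'$, and let $Q$ be the law of the sum of the other variables. With $r+r'$ held fixed, $P_{j-1}$ is an affine function of $rr'$ with slope
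\[
\Delta=Q_{j-3}-2Q_{j-2}+Q_{j-1}.
\]
If $r\ne r'$, moving them closer raises $rr'$, so $\Delta\ge0$. If in addition both lie in $(0,1)$, they can also be moved apart, so $\Delta=0$. But then moving them apart gives a minimizer with a larger sum of squares, which is impossible.

So the minimizer has $s$ coordinates equal to $1$, $m$ coordinates equal to some $p\in(0,1)$, and all others equal to $0$. Here $m\ge1$, since otherwise $P_j=1$. Put $q=1-p$ and $i=j-1-s$. Then $mp=i+f$ with $0<f\le1$ and $0\le i\le m-1$.

\paragraph{Excluding ones and zeros.} For $0\le l\le m+1$, computing the second derivative of $\beta_{m+1}(l;p)$ with respect to $p$ in two ways gives
\begin{multline}\label{eq:second}
\beta_{m-1}(l-2;p)-2\beta_{m-1}(l-1;p)+\beta_{m-1}(l;p)\\
=\frac{\beta_{m+1}(l;p)}{m(m+1)p^2q^2}\big[u(u-q+p)-(m+1)pq\big],\qquad u=l-(m+1)p .
\end{multline}
For a pair of coordinates $(1,p)$, the slope $\Delta$ is \eqref{eq:second} with $l=i+1$ and $u=q-f$. The bracket equals $f^2-f-mpq<0$, which contradicts $\Delta\ge0$. Hence $s=0$, and the sum is binomial with parameters $(m,p)$.

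Suppose that $m<n$. For a pair $(0,p)$, the slope $\Delta$ is \eqref{eq:second} with $l=i$ and $u=-f-p$. The bracket equals $f^2+f-mpq$, so the variance $mpq$ is at most $2$. Let $M$ be the largest atom of the sum. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $M$, and any such density has variance at least $1/(12M^2)$. So $2+1/12\ge1/(12M^2)$, that is, $M\ge1/5$. The binomial law has a mode at $\lfloor x+p\rfloor\in\{j-1,j\}$, and $P_{j-1}<1/10$. Therefore $P_j\ge1/5$, contradicting \eqref{eq:gap}. Hence $m=n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(b)]
Lemma \ref{lem:eq} gives $\theta<N$. Suppose, for a contradiction, that an equilibrium with partial contribution exists and that
\begin{equation}\label{eq:contra}
\theta<\min\{b,\,d,\,(k+1)/10\}.
\end{equation}
Let $r_1\ge\dots\ge r_n$ be the parameters from Lemma \ref{lem:rep}.

\paragraph{Case 1: $j\ge2$.} Here $\tau>k+j-1\ge\max\{k+1,j\}$, so \eqref{eq:avg} gives $P_{j-1}<1/10$. Since $\theta<b\le B(x)$, comparing \eqref{eq:avg} with \eqref{eq:B} gives $P_{j-1}<\beta_n(j-1;x/n)$. By Lemma \ref{lem:comp},
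\[
P_j>3/4,\qquad\rho=P_{j-1}/P_j<2/15 .
\]
If $j=n$, then $P_{n-1}=P_n\sum_l(1-r_l)/r_l\ge P_n(n-x)$. Now \eqref{eq:avg} gives $\theta>3\tau/4$, contrary to \eqref{eq:contra}. So $2\le j\le n-1$. Put $\rho'=P_{j+1}/P_j$. By \eqref{eq:tail},
\begin{equation}\label{eq:rho}
\rho'\le\frac{\rho}{(1-\rho)^2},\qquad\text{and hence}\qquad\rho\ge\tfrac34\rho',\qquad\rho\rho'<\frac4{169}.
\end{equation}

Let $A$ be the number of audited citizens who paid voluntarily. Given $Y+A=s$, the event $Y=l$ has probability $H_s(l)=\binom nl\binom k{s-l}/\binom Ns$. For $s=j+t$ with $0\le t\le k$,
\[
\frac{H_s(j-1)}{H_s(j)}=\frac j{n-j+1}\cdot\frac{k-t}{t+1},\qquad
\frac{H_s(j+1)}{H_s(j)}=\frac{n-j}{j+1}\cdot\frac t{k-t+1}.
\]
Both expressions are convex in $t$. Let $\mu=\E[A\mid Y=j]$ and $\nu=k-\mu$. Average over the law of $A$ given $Y=j$, and note that other values of $s$ can only add to $P_{j-1}$ and $P_{j+1}$. Jensen's inequality gives
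\[
\rho\ge\frac j{n-j+1}\cdot\frac\nu{\mu+1},\qquad\rho'\ge\frac{n-j}{j+1}\cdot\frac\mu{\nu+1}.
\]
There are three possibilities.
\begin{itemize}
\item If $\mu\le1/5$, then $\nu/(\mu+1)\ge2k/3$. So $P_{j-1}\ge\frac34\cdot\frac2{n-1}\cdot\frac{2k}3>\frac k{N-1}$. Hence $\theta\ge\tau P_{j-1}>\frac{k(k+1)}{N-1}\ge d$, contrary to \eqref{eq:contra}.
\item If $\nu\le1/5$, then $\mu/(\nu+1)\ge2k/3$. By \eqref{eq:rho},
\[
\theta\ge j\rho P_j\ge\frac9{16}\cdot\frac j{j+1}\cdot\frac{2k}3\ge\frac k4>\frac{k+1}{10},
\]
again contrary to \eqref{eq:contra}.
\item Otherwise $\mu\in[1/5,k-1/5]$. The product $\frac\mu{\mu+1}\cdot\frac\nu{\nu+1}$ is log-concave in $\mu$, so it is at least its common endpoint value $\frac16\cdot\frac{k-1/5}{k+4/5}\ge\frac2{27}$. Also $\frac j{j+1}\cdot\frac{n-j}{n-j+1}\ge\frac13$. Thus $\rho\rho'\ge2/81>4/169$, contrary to \eqref{eq:rho}.
\end{itemize}

\paragraph{Case 2: $j=1$.} Now $x\le1$. Since $\tau>k$ and $\theta<k/5$, Lemma \ref{lem:eq} gives $P_0<1/5$, and $\pi_i<1/5$ whenever $p_i<1$. Order the citizens so that $p_1\ge\dots\ge p_N$.

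\emph{Step 1: $k<n$.} From $P_0\ge1-x$ we get $x>4/5$. If $r_1\le1/2$, the bound $1-r\ge4^{-r}$ on $[0,1/2]$ would give $P_0\ge1/4$. So $r_1>1/2$. Since $\sum_{l\ge2}r_l\le1-r_1$,
\[
P_0\ge(1-r_1)r_1,\qquad\Var Y\le(1-r_1)(1+r_1)\le3P_0 .
\]
By \eqref{eq:avg} and \eqref{eq:var}, $\theta\ge\tau kx/(3(N-1))$. If $k\ge n$, this exceeds $\frac2{15}(k+\frac45)>(k+1)/10$. Hence $k<n$.

\emph{Step 2: exactly one citizen pays for sure.} We have $p_1\ge r_1>1/2$ and $n/N>1/2$. By the union bound,
\[
\pi_1\ge1-\frac{n-1}{N-1}\sum_{i\ge2}p_i\ge1-x+\frac nNp_1>\frac14 .
\]
Therefore $p_1=1$. Put $\varepsilon=\sum_{i\ge2}p_i=Nx/n-1\le k/n<1$. Then $p_2<1$, so $\theta\ge\tau\pi_2$.

\emph{Step 3: comparison with equal mixing.} Let $w=\varepsilon/(N-1)$, so that $w\le\bar w$ and $w\le p_2$. Given that citizen 2 is unaudited, citizen 1 is audited with probability $k/(N-1)$. On this event, the other unaudited citizens form a uniformly random $(n-1)$-subset $U$ of $\{3,\dots,N\}$. The inequality between arithmetic and geometric means gives
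\begin{equation}\label{eq:amgm}
\pi_2=\frac k{N-1}\,\E\prod_{i\in U}(1-p_i)\ge\frac k{N-1}\Big(\prod_{i\ge3}(1-p_i)\Big)^{\frac{n-1}{N-2}}.
\end{equation}
We claim that $\prod_{i\ge3}(1-p_i)\ge(1-w)^{N-2}$. This is clear if $\varepsilon=0$. Otherwise consider
\[
\psi(y)=-\frac{\varepsilon-y}{y}\log(1-y)=\varepsilon+\sum_{l\ge1}\Big(\frac\varepsilon{l+1}-\frac1l\Big)y^l,
\]
which decreases on $(0,1)$ because $\varepsilon<1$. Concavity gives $\log(1-p_i)\ge(p_i/p_2)\log(1-p_2)$ for $i\ge3$. Therefore
\[
-\sum_{i\ge3}\log(1-p_i)\le\psi(p_2)\le\psi(w)=-(N-2)\log(1-w),
\]
as claimed. Since $\tau=k+\frac nN(1+(N-1)w)$, inequality \eqref{eq:amgm} yields $\theta\ge D(w)\ge d$. This contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(c)]
By (a) and (b), it suffices to show that $\min\{b,d\}\le(k+1)/10$. If $k<N/10$, then $10k\le N-1$, so $d\le(k+1)/10$.

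For the other case we estimate $b$. Robbins (1955) shows that $m!=\sqrt{2\pi m}\,(m/e)^me^{\eta_m}$ with $\frac1{12m+1}<\eta_m<\frac1{12m}$ for $m\ge1$. For $1\le j\le n-1$, this gives
\begin{equation}\label{eq:stir}
e^{-\frac1{12j}-\frac1{12(n-j)}}\,G(j)\le b_j\le G(j),\qquad G(j)=(k+j)\sqrt{\frac n{2\pi j(n-j)}}.
\end{equation}
The identity $n^2(k+j)^2=4kNj(n-j)+(N+k)^2(j-x_*)^2$ shows that
\begin{equation}\label{eq:G}
G(j)^2=\frac{2kN}{\pi n}\Big(1+\frac{n(j-x_*)^2}{4v\,j(n-j)}\Big).
\end{equation}
Take $j=\lceil x_*\rceil$ and use $j(n-j)/n\ge1/2$. For all $k\ge1$ and $n\ge2$ we obtain
\begin{equation}\label{eq:bup}
b^2\le\frac{2kN}{\pi n}\Big(1+\frac1{2v}\Big),\qquad\text{where } v\ge\frac{kn}{4N}\ge\frac18 .
\end{equation}
If $k\ge N/10$ and $n\ge700$, then $kn/N\ge70$. Hence $b^2/k^2\le\frac2{70\pi}\cdot\frac{36}{35}<\frac1{100}$, so $b<k/10$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:crit}]
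By Lemma \ref{lem:min} and \eqref{eq:stir}--\eqref{eq:bup}, the ratio of $b$ to $\sqrt{2kN/(\pi n)}$ lies between two positive absolute constants. If $k,n\to\infty$, then $v$, $x_*$ and $n-x_*$ all tend to infinity, and the same estimates show that the ratio tends to $1$.

Since $\bar w\le1/n$, the factor $(1-\bar w)^{n-1}$ in $d$ lies in $[1/e,1]$. So $d/b$ lies between two positive constant multiples of $(k/N)^{3/2}\sqrt n$. This quantity tends to $0$ if $\lambda=0$. It tends to infinity if $\lambda=\infty$, because it is at least $k^{3/2}/(\sqrt2N)$ when $k\le N/2$ and at least $\sqrt{n/8}$ otherwise. If $0<\lambda<\infty$, then $d\sim k^2/N$ and $b\sim\sqrt{2k/\pi}$, so $d/b\to\sqrt{\pi\lambda^3/2}$. Statements (i) and (ii) now follow from Propositions \ref{prop:sym} and \ref{prop:main}(c).
\end{proof}

\end{document}
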